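# Compressive Measurements Generated by Random Convolution: High-Resolution Entropy and the Limits of Linear Prediction

Claude

*Autonomous unpublished manuscript*

*Abstract*— Haimi-Cohen and Lai showed that measurements produced by random convolution or by a sign-randomized transform can be strongly correlated, and they proposed linear prediction to lower the bit rate. We determine how far this can go when the quantizer step $2^{-b}$ is small. For random convolution of length $n$ we compute two rates up to $o(nb)$ as $n,b\to\infty$, uniformly over all signals and sampling ratios. One is the rate of the best linear predictor. The other is the entropy of the quantized measurements, which limits every code that does not depend on the realization of the randomizer. To this accuracy, no such code improves on linear prediction by more than a factor of two, and the factor is attained. The first formula also holds for the sign-randomized Walsh–Hadamard transform. The main tool is a formula for the numerical rank of random rows and arbitrary columns of the Fourier matrix of any finite abelian group; its error term is not effective. Two further bounds on prediction are non-asymptotic and come with extremal signals.

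## I. INTRODUCTION

### A. Coding of structurally random measurements

A structurally random matrix [2] randomizes a signal $\mathbf x\in\mathbb R^n$, applies a fast transform and keeps a random fraction $p$ of the coefficients. Local randomization (LR) changes the signs of the samples. Random convolution (RC) [3] changes the phases of the Fourier coefficients.

Haimi-Cohen and Lai [1] fixed the signal and studied the law of the measurements over the randomizer. For LR and RC they found a covariance that depends on the signal. They proposed to send a model of it as side information and to code the residuals of linear prediction. Two questions remain. How many bits can prediction save? How many more could be saved by a code that uses the whole joint law?

Their limit theorems concern a fixed number of measurements, so they do not answer these questions. At high resolution the answers depend on the very small eigenvalues of a covariance matrix of order about $pn$.

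### B. Random submatrices of Fourier matrices

Tulino et al. [4] studied the relevant log-determinant for Toeplitz matrices with a fixed spectral density. Farrell [5] found the limiting singular values of Fourier submatrices whose rows and columns are both random. Haikin et al. [6] observed the same law for many deterministic frames of low coherence. In our problem the signal determines the columns. They can vary arbitrarily with $n$, and the correlations can be large.

For arbitrary columns, matrix Chernoff bounds [7] give good conditioning at the price of a logarithmic factor in the sampling ratio. For prime $n$, Chebotarëv's theorem [8] gives the exact rank. It does not give the numerical rank, since Fourier submatrices can be exponentially ill-conditioned [9]. It also fails for lengths that are powers of two and for the Walsh–Hadamard transform (WHT).

### C. Contribution

We prove matching upper and lower bounds, to leading order in $b$, for the rate of linear prediction and for the entropy of quantized RC measurements.

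For example, let $n$ be a large prime and let the signal have a flat spectrum on any set containing a fraction $\alpha$ of the frequencies. Separate coding of the measurements costs about $pnb$ bits. Linear prediction and the best code cost, respectively,

$$\min(p,\alpha)\,nb+o(nb)\qquad\text{and}\qquad \min(p,\alpha/2)\,nb+o(nb).$$

For general $n$ there can be additional savings. We show that subgroups of bounded order account for them, up to an arbitrarily small error. The same holds for linear prediction of LR measurements with the WHT.

Sec. II defines the rates and states the rank formula. Sec. III gives the rates, Sec. IV the non-asymptotic bounds, and Sec. V the limitations. Appendix A interprets the prediction rate, and Appendix B contains the proofs.

## II. GENERAL PROPERTIES

### A. Notation

The transform coefficients $z_j$, called mixture components in [1], are scaled to unit variance. They are indexed by a finite abelian group $G$ of order $n$. Let $\hat G$ be the character group and $\mu$ the uniform probability on it. A *profile* is a function $P:\hat G\to[0,\infty)$ of mean at most one. It defines the matrix

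$$C(j,h)=n^{-1}\sum_{\chi\in\hat G}P(\chi)\chi(j-h).$$

By [1, Theorems 1 and 2], the covariance of $\mathbf z$ has this form, with a profile of mean one, in two cases.

For LR with the WHT, $G=\mathbb Z_2^d$ and $P_k=nx_k^2/\|\mathbf x\|_2^2$.

For RC, $G=\mathbb Z_n$ and $P_k=n|(F\mathbf x)_k|^2/\|\mathbf x\|_2^2$, where $F$ is the unitary Fourier matrix. In this case $P_{-k}=P_k$ and

$$z_j=n^{-1/2}\sum_{k}\sqrt{P_k}\,e^{i\theta_k}e^{2\pi ijk/n},\qquad \theta_{-k}=-\theta_k. \tag{1}$$

The phases with $0\le k\le n/2$ are independent. They are uniform on $\{0,\pi\}$ if $k=-k$, and uniform on the circle otherwise.

The set $S\subseteq G$ contains each index independently with probability $p$. The measurement vector $\mathbf y$ is the restriction of $\mathbf z$ to $S$, and $C_S$ is the corresponding principal submatrix.

### B. Two rates

For $b\ge0$ define

$$R_{\rm lin}(b)=\tfrac12E\log_2\det(I+4^bC_S),\qquad R_{\rm opt}(b)=\operatorname{Ent}\big(\lfloor2^b\mathbf y\rfloor\,\big|\,S\big),$$

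where Ent is Shannon entropy in bits. Appendix A shows that $R_{\rm lin}$ is the rate of linear prediction of unlimited order under the usual Gaussian model.

Within one bit, $R_{\rm opt}$ is the least mean length of a prefix code for the outputs of a uniform quantizer. The code may depend on $S$ and on $\mathbf x$, so side information is free. As in [1], it does not depend on the realization of the randomizer.

Vector quantization gains only $O(n)$ further bits. Indeed, if $E\|\mathbf y-\hat{\mathbf y}\|^2\le n4^{-b}$, the integer vector $\lfloor2^b\mathbf y\rfloor-\lfloor2^b\hat{\mathbf y}\rfloor$ has second moment $O(n)$ and hence entropy $O(n)$.

### C. Periodic sets and numerical rank

For $T\subseteq\hat G$, let $Q_T$ be the orthogonal projection onto the span of the characters in $T$. Put

$$r_\varepsilon(T)=n^{-1}E\,\#\{\text{eigenvalues of }(Q_T)_S\text{ greater than }\varepsilon\},\qquad r=r_0.$$

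Thus $nr(T)$ is the expected rank of the Fourier submatrix with rows $S$ and columns $T$. By interlacing, $r_\varepsilon(T)$ is 1-Lipschitz in $p$.

Call $B\subseteq\hat G$ *$q$-periodic* if membership of $\chi$ in $B$ depends only on the restriction of $\chi$ to a subgroup $H$ with $|H|\le q$. For $\mathbb Z_n$ these are the unions of residue classes modulo a divisor $h\le q$ of $n$. For such a set, $Q_B$ is block diagonal over the cosets of $H$, so $r(B)$ is computed from a matrix of order at most $q$. Define

$$\rho_{q,\kappa}(T)=\min_{B\ q\text{-periodic}}\big[r(B)+\kappa\,\mu(T\setminus B)\big].$$

The choices $B=\hat G$ and $B=\emptyset$ give $\rho_{q,\kappa}(T)\le\min(p,\kappa\mu(T))$.

*Theorem 1 (numerical rank)*: For every $\delta>0$ there are $\varepsilon\in(0,1)$ and $q$ such that, for every finite abelian group $G$, every $T\subseteq\hat G$ and every $p\in[0,1]$,

$$\rho_{q,1}(T)-\delta\le r_\varepsilon(T)\le r(T)\le\rho_{q,1}(T).\quad\square$$

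In particular, on average at most $\delta n$ eigenvalues lie in $(0,\varepsilon]$, whatever the group and the columns.

## III. MEASUREMENT CODING AT HIGH RESOLUTION

### A. The rates

Let $T_s=\{\chi:P(\chi)>4^{-s}\}$. This is the part of the profile that is visible at a resolution of $s$ bits.

*Theorem 2 (coding rates)*: For every $\delta>0$ there are $q$, $c$ and $n_0$ such that the following hold for all $p\in[0,1]$ and $b\ge0$.

(a) For every finite abelian group and every profile,

$$\Big|\,n^{-1}R_{\rm lin}(b)-\int_0^b\rho_{q,1}(T_s)\,ds\,\Big|\le\delta b+c.$$

(b) For RC of any nonzero signal of length $n\ge n_0$,

$$\Big|\,n^{-1}R_{\rm opt}(b)-\int_0^b\rho_{q,1/2}(T_s)\,ds\,\Big|\le\delta b+c.\quad\square$$

The factor $1/2$ arises because a pair of frequencies $\pm k$ contributes a plane to the covariance, but only a circle to the law (1). Part (b) has no counterpart for LR, whose randomizer carries only $n$ bits.

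For large $n$ the theorem also holds when exactly $m=pn$ distinct indices are selected. The two selections can be coupled to differ in $O(\sqrt n)$ indices on average, and one index changes either rate by at most $b+O(1)$.

*Corollary:* For RC, the following hold as $n,b\to\infty$, uniformly in the signal and in $p$.

(a) $\tfrac12R_{\rm lin}-o(nb)\le R_{\rm opt}\le R_{\rm lin}+o(nb)$.

(b) Suppose that the least prime factor of $n$ tends to infinity, or that each $T_s$ is a union of a bounded number of intervals. Then

$$R_{\rm lin}=n\int_0^b\min\big(p,\mu(T_s)\big)ds+o(nb),\qquad R_{\rm opt}=n\int_0^b\min\big(p,\tfrac12\mu(T_s)\big)ds+o(nb).\quad\square$$

### B. Consequences for coder design

Both bounds in part (a) of the corollary are attained by a flat low-pass spectrum of relative width $\alpha$. Linear prediction is optimal to leading order when $p\le\alpha/2$. It spends twice the necessary number of bits when $p\ge\alpha$.

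Suppose that $P\le K$, a normalized form of condition (32) in [1]. Then $\mu(T_s)\ge(1-4^{-s})/K$. For large prime $n$, prediction therefore saves a vanishing fraction of the bits at any fixed $0<p\le1/K$. For $0<p\le1/(2K)$ the same is true of every code.

Small subgroups change this conclusion. The experiment of [1] pads $76032$ samples to $n=2^{17}$ and uses $p=297/512$. Take LR with the WHT in natural order, with the padding left at zero. The first half of the sample positions is a 2-periodic set $B$, so

$$\rho_{2,1}(T_s)\le\tfrac12\big(1-(1-p)^2\big)+\tfrac{41}{512}<0.85\,p.$$

Prediction then saves at least 15% of the bits as $b\to\infty$, whatever the video content. For RC with a flat low-pass spectrum of the same relative width, the limiting fraction is zero.

## IV. EXTREMAL SIGNALS

The next bounds involve no limit. Let $e_m$ denote the elementary symmetric polynomial of degree $m$.

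*Theorem 3 (sharp bounds on prediction)*: Let $P$ have mean one.

(a) If $P\le K$ for an integer $K$, and $N$ is binomial with parameters $K$ and $p$, then for every $b\ge0$,

$$R_{\rm lin}(b)\ge\frac n{2K}E\log_2(1+4^bN).$$

Equality holds when $P$ equals $K$ on a subgroup of $\hat G$ of index $K$.

(b) Let $n$ be prime, let $P$ have at least $m$ nonzero values, and let $S$ be a uniformly random $m$-subset of $\mathbb Z_n$. Then

$$E\ln\det C_S\ge\ln e_m(P/n)+\frac{m(m-1)}{n-1}\ln n.$$

Equality holds when the support of $P$ is an arithmetic progression of $m$ terms. $\square$

Part (a) is a short consequence of [7]. For lengths divisible by $K$, it identifies the most predictable signals with $P\le K$.

In part (b), concavity of $\ln\det$ shows that prediction saves at most $-\frac12\log_2\det C_S$ bits at any resolution, with equality as $b\to\infty$. If $P$ is constant on its support, then $e_m(P/n)\ge m^{-m}$. The mean saving per measurement is then at most

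$$\tfrac12\log_2m-\frac{m-1}{2(n-1)}\log_2n.$$

For odd $m$, the flat low-pass signal with $m$ frequencies attains this value in the limit. For $m\approx pn$ with fixed $0<p<1$, it grows like $\frac12(1-p)\log_2n$. Thus a saving that is a vanishing fraction of the rate need not be bounded.

## V. DISCUSSION

At high resolution, linear prediction of unlimited order is within a factor of two of the best code for RC. Its gain depends on the number of significant frequencies and on their arrangement relative to small subgroups.

The constants in Theorems 1 and 2 come from a compactness argument and are not effective. We do not treat LR with the cosine transform or the real Fourier transform. The code behind the upper bound on $R_{\rm opt}$ needs the profile to high precision, so it is not a practical proposal.

One question remains open for prime $n$ and flat spectra. Is the saving per measurement bounded independently of $n$, $b$ and the support, when $p<\alpha$ are fixed?

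## APPENDIX A: THE RATE OF LINEAR PREDICTION

Model the quantization error as independent white noise of variance $4^{-b}$. Let $v_i$ be the least mean square error of a linear predictor of $y_i$ from all earlier noisy measurements. The ideal rate for a Gaussian residual of this variance is $\frac12\log_2(1+4^bv_i)$.

The numbers $4^{-b}+v_i$ are the successive Schur complements of $4^{-b}I+C_S$. These rates therefore sum to $\frac12\log_2\det(I+4^bC_S)$, in any order of coding. Predicting within groups of fixed size or from an approximate covariance, as in [1, Appendix A], can only increase each $v_i$.

## APPENDIX B: PROOFS

We use the following published results.

*Friedgut–Kalai Threshold Theorem* [10]: Let an increasing event on $\{0,1\}^N$ be invariant under a transitive permutation group, and let $0<\beta<1/2$. The values of $p$ at which its probability lies in $(\beta,1-\beta)$ form an interval of length at most $c_0\ln(1/2\beta)/\ln N$, where $c_0$ is absolute. $\square$

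*Hypercontractive Inequality* [11, Ch. 10]: If $f$ is a polynomial of degree at most $j$ in independent Bernoulli($p$) variables and $0<p<1$, then $\|f\|_2\le c(j,p)\|f\|_1$. $\square$

*Lieb–Tropp Inequality* [7, Lemma 3.4]: Independent bounded Hermitian random matrices satisfy $E\operatorname{tr}\exp\sum_jY_j\le\operatorname{tr}\exp\sum_j\ln Ee^{Y_j}$. $\square$

*Chebotarëv's Theorem* [8]: Every minor of a Fourier matrix of prime order is nonzero. $\square$

We also use standard facts about von Neumann algebras with a faithful normal tracial state $\tau$. Projections satisfy $\tau(e\wedge f)+\tau(e\vee f)=\tau(e)+\tau(f)$, and $(efe)^j\to e\wedge f$ strongly. A tracial ultraproduct of such algebras is again one [12, App. A].

Theorem 1 is proved first for exact rank on groups $H\times\mathbb Z_\ell$, then for countable groups, and finally uniformly.

For a countable abelian group $\Gamma$, let $\mu$ be Haar probability on $\hat\Gamma$. Define $S$, the Fourier projections $Q_T$ and periodic sets as before. Let $D=D_S$ be the projection of $\ell^2(\Gamma)$ onto $\ell^2(S)$, and let $u_a$ be translation by $a$. The bounded random operators with $X(S+a)=u_aX(S)u_a^*$ form a tracial algebra $\mathcal M(\Gamma)$, with $\tau(X)=EX(0,0)$. Put

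$$\Pi_T=D\wedge Q_T^\perp,\qquad\Pi'_T=D^\perp\wedge Q_T,\qquad r(T)=p-\tau(\Pi_T)=\mu(T)-\tau(\Pi'_T). \tag{2}$$

The last equality is the trace identity above. For finite groups, (2) agrees with Sec. II. Since $\Pi_T$ decreases and $\Pi'_T$ increases with $T$,

$$r(T')\le r(T)+\mu(T'\setminus T)\quad\text{for all }T,T'. \tag{3}$$

Define

$$\Delta(T,B)=\big[r(T\cup B)-r(T)\big]+\big[r(T\cap B)+\mu(T\setminus B)-r(T)\big]. \tag{4}$$

The brackets are nonnegative. They equal $\tau(\Pi_T-\Pi_{T\cup B})$ and $\tau(\Pi'_T-\Pi'_{T\cap B})$, respectively.

*Lemma 1*: Let $r$ be a $[0,1]$-valued function satisfying (3) on a Boolean algebra with a finitely additive probability $\mu$. Let $\mathcal B$ contain $\emptyset$ and be closed under finite unions. Fix $T$ and $0<\eta<1$. Suppose that for each $B\in\mathcal B$ some $B'\in\mathcal B$ has $\Delta(T\cup B,B')\le\eta^2$. Then some $B\in\mathcal B$ satisfies

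$$r(T)\ge r(B)+\mu(T\setminus B)-5\eta.$$

*Proof*: Choose $B$ within $\eta^2$ of the infimum of $r(T\cup B)-\eta\mu(B)$. Put $T'=T\cup B$ and take the corresponding $B'$. Comparison with $\emptyset$ gives $r(T')\le r(T)+\eta+\eta^2$. Comparison with $B\cup B'$, using the first bracket of (4), gives $\mu(B'\setminus B)\le2\eta$. By the second bracket and (3),

$$r(T')+\eta^2\ge r(T'\cap B')+\mu(T'\setminus B')\ge r(B)+\mu\big(T\setminus(B\cup B')\big).$$

The last term is at least $\mu(T\setminus B)-2\eta$. $\square$

The next lemma adapts the integrality argument of Lück [13], in the algebraic form of [14]. It applies because Galois conjugation preserves the law of $S$.

*Lemma 2*: Let $|G|=n$. The rank of $(Q_T)_S$ is unchanged when $S$ is translated, or multiplied by an integer coprime to $n$. For $0<\varepsilon<1$,

$$r(T)-r_\varepsilon(T)\le\ln n/\ln(1/\varepsilon).$$

*Proof*: Translation invariance is clear. Let $\zeta=e^{2\pi i/n}$. The matrix $n(Q_T)_S$ has entries in $\mathbb Z[\zeta]$, and the automorphism $\zeta\mapsto\zeta^a$ carries it to $n(Q_T)_{aS}$. Hence the ranks agree.

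The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. It is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. Since $aS$ has the law of $S$,

$$E\sum_{\lambda>0}\ln(n\lambda)\ge0,$$

where $\lambda$ runs over the eigenvalues of $(Q_T)_S$. All of them are at most one. Therefore $n\ln n+n(r-r_\varepsilon)\ln\varepsilon\ge0$. $\square$

Lemma 3 combines symmetry with a sharp threshold, an idea from the theory of erasure codes [15], [16].

*Lemma 3*: Fix a finite abelian group $H$ and $0<\eta<1$. Let $G=H\times\mathbb Z_\ell$, with $\ell$ a sufficiently large prime. For every $p$ and $T$ there is a set $B$, determined by restriction to $H$, such that $r(T)\ge r(B)+\mu(T\setminus B)-7\eta$.

*Proof*: Let $\mathcal B$ consist of the $2^{|H|}$ sets determined by restriction to $H$. For $T'=T\cup B$ with $B\in\mathcal B$, define

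$$V(S)=\{v|_H:\ v\text{ is supported on }S\cup H,\ Q_{T'}v=0\}\subseteq\mathbb C^H.$$

This subspace increases with $S$ and depends only on $S\setminus H$. Its dimension is the nullity of $(Q_{T'})_{S\cup H}$ minus that of $(Q_{T'})_{S\setminus H}$. By Lemma 2 and the Chinese remainder theorem, the dimension is invariant under the maps $(h,x)\mapsto(h+h_0,ax)$, $a\ne0$. These act transitively on $G\setminus H$.

Apply the threshold theorem, with $\beta=1/\ln\ell$, to the events $\{\dim V\ge i\}$ for all $i$ and $T'$. There are boundedly many transition intervals, each of length $o(1)$. Hence there is an integer $t=t(H,\eta)$ such that, for large $\ell$, some interval $[p',p'+1/t]\subseteq[0,1]$ with $|p'-p|\le\eta$ avoids them all. Throughout this interval, for each $T'$, $\dim V$ takes one fixed value with probability at least $1-2\beta$.

We show that the subspace itself is nearly constant. Take independent Bernoulli($p'$) sets $S_0,S_t$, and give each site an independent uniform label in $\{1,\dots,t\}$. Let $S_i$ agree with $S_t$ on labels at most $i$, and with $S_0$ elsewhere. Each $S_i$ is Bernoulli($p'$), and each $S_{i-1}\cup S_i$ is Bernoulli($p'+p'(1-p')/t$).

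With probability $1-o(1)$, all these sets give subspaces of equal dimension. Inclusion then forces $V(S_0)=\dots=V(S_t)$. Since $S_0$ and $S_t$ are independent, one subspace $V$ occurs with probability $1-o(1)$. The law of $V(S)$ is invariant under translation by $H$, so $V$ is invariant. Thus $V$ is the kernel of the block of $Q_{B'}$ for some $B'\in\mathcal B$.

Call a coset $a+H$ good if $V(S-a)=V$. On a good coset, vectors in the range of $\Pi_{T'}$ restrict to elements of $V$. Vectors in the range of $\Pi'_{T'}$ restrict to elements of $V^\perp$, because they vanish on $S$ and are orthogonal to $\ker Q_{T'}$. Those that also vanish on all bad cosets lie in the ranges of $\Pi_{T'\cup B'}$ and $\Pi'_{T'\cap B'}$, respectively.

The expected fraction of bad cosets is $o(1)$, so $\Delta(T',B')=o(1)$ at $p'$, uniformly in $T$ and $p$. Apply Lemma 1. Returning from $p'$ to $p$ costs at most $2\eta$. $\square$

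The boundary argument in Lemma 4 follows Delyon and Souillard [17].

*Lemma 4*: For a countable abelian group $\Gamma$ and a measurable $T\subseteq\hat\Gamma$,

$$r(T)=\inf_{B\text{ periodic}}\big[r(B)+\mu(T\setminus B)\big]. \tag{5}$$

Moreover, there is a set $B_\infty$, a limit in measure of periodic sets, with $Q_{B_\infty}\Pi_T=0$ and $Q_{B_\infty}^\perp\Pi'_T=0$.

*Proof*: By (3), only the inequality $\ge$ needs proof, and both sides of (5) are Lipschitz in $T$. We may therefore assume that $T$ is determined by restriction to a finitely generated subgroup. Then $Q_T$ is block diagonal over its cosets, so we may take $\Gamma=H\times\mathbb Z^d$ with $H$ finite. If $d=0$, then $T$ is periodic and we are done. Otherwise we may assume that $T$ is a finite union of open boxes.

Fix $0<\eta<1$. Choose a finite union of closed boxes $T'\subset T$ with $\mu(T\setminus T')\le\eta$, and a smooth $\phi$ with $1_{T'}\le\phi\le1_T$. Let $A$ be the convolution operator with symbol $\phi$. Let $\vartheta(w)$ be the $\ell^1$ norm of its kernel on $\{(h,k):\|k\|_\infty\ge w\}$. It decays faster than every power of $w$.

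For large $M$, let $\ell$ be the least prime above $M^d$, so that $\ell/M^d\to1$. Map $\Gamma$ onto $G=H\times\mathbb Z_\ell$ by $(h,k)\mapsto(h,\sum_ik_iM^{i-1})$. Nonzero elements of the kernel have $\|k\|_\infty\ge M$. Hence the map is injective on $\Lambda=H\times[0,M)^d$, and $\hat G$ equidistributes in $\hat\Gamma$ by Weyl's criterion. Couple the selections in $\Gamma$ and $G$ to agree on $\Lambda$. Put $w=\lceil\sqrt M\rceil$ and $\Lambda'=H\times[w,M-w)^d$.

The operator $\Pi_TD_\Lambda\Pi_T$ is a positive contraction of rank at most $|\Lambda|$ and expected trace $(p-r(T))|\Lambda|$. Within the span of its eigenvectors with eigenvalue at least $\eta$, keep the vectors $v$ that vanish on $\Lambda\setminus\Lambda'$. They form a space of expected dimension at least $(p-r(T)-\eta-o(1))|\Lambda|$.

For such $v$ put $f=D_\Lambda v$. Then $f$ is supported on $S\cap\Lambda'$, and $\|f\|^2\ge\eta\|v\|^2$. Also $Av=0$, and the supports of $f$ and $v-f$ are at distance at least $w$. Therefore

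$$\langle Af,f\rangle=-\langle A(v-f),f\rangle\le\eta^{-1/2}\vartheta(w)\|f\|^2.$$

The operator on $G$ with symbol $\phi|_{\hat G}$ has the periodized kernel of $A$. On $\Lambda'$, periodization adds only terms at distance at least $w$, so it changes this form by at most $\vartheta(w)\|f\|^2$. That operator dominates $Q_{T'\cap\hat G}$. By the minimax principle,

$$r_{\varepsilon_M}(T'\cap\hat G)\le r(T)+\eta+o(1),$$

where $\varepsilon_M>0$ decays faster than every power of $M$. Lemma 2 replaces $r_{\varepsilon_M}$ by the exact rank at cost $o(1)$. Lemma 3 and equidistribution now give (5) up to $9\eta$. Let $\eta\to0$.

For the last assertion, choose $B_k$ within $2^{-k}$ of the infimum. By (3), both brackets of $\Delta(T,B_k)$ are at most $2^{-k}$. Hence $\tau(Q_{B_k}\Pi_T)\le2^{-k}$ and $\tau(Q_{B_k}^\perp\Pi'_T)\le2^{-k}$. The maps $B\mapsto\tau(Q_B\Pi_T)$ and $B\mapsto\tau(Q_B\Pi'_T)$ are measures. The Borel–Cantelli lemma and faithfulness of $\tau$ give both identities for $B_\infty=\limsup B_k$. Periodic sets form an algebra, so they approximate $B_\infty$ in measure. $\square$

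The last lemma is a variant of Friedgut's junta argument [18].

*Lemma 5*: Let $0<p<1$, let $Q$ be an orthogonal projection on $\mathbb C^n$, and let $f(S)$ be an entry of $(DQD)^j$. For each $\eta>0$, $f$ is within $\eta$ in $L^2$ of a function that is bounded by one and depends on at most $N(j,p,\eta)$ coordinates of $S$.

*Proof*: Let $f$ be the $(a,a')$ entry, and put $\partial_kf=f(S\cup\{k\})-f(S\setminus\{k\})$. Telescoping over the $j+1$ factors $D$ gives

$$\partial_kf=\sum_{i=0}^j(D_{S\cup\{k\}}Q)^i(a,k)\,(QD_{S\setminus\{k\}})^{j-i}(k,a').$$

Fixing coordinate $k$ multiplies a second moment by at most $1/p$ or $1/(1-p)$. Rows and columns of contractions have norm at most one. By the Cauchy–Schwarz inequality, $\sum_k\|\partial_kf\|_1\le(j+1)/\sqrt{p(1-p)}$.

Each $\partial_kf$ has degree at most $j$, so hypercontractivity gives $\sum_k\|\partial_kf\|_2\le c'(j,p)$. At most $(c'/\eta)^2$ coordinates have $\|\partial_kf\|_2>\eta^2/c'$. Take the conditional expectation of $f$ given these coordinates. By the Efron–Stein inequality, its squared error is at most the sum of $\|\partial_kf\|_2^2$ over the others, which is at most $\eta^2$. $\square$

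*Proof of Theorem 1*: The upper bound is (3). Suppose that the lower bound fails for some $\delta$. Then there are $G_i,T_i,p_i$ with $r_{1/i}(T_i)<\rho_{i,1}(T_i)-\delta$ for $i\ge2$. Fix a nonprincipal ultrafilter $\omega$. By Lipschitz continuity we may replace $p_i$ by $p=\lim_\omega p_i$ and retain

$$\lim\nolimits_\omega r_{1/i}(T_i)\le\lim\nolimits_\omega\rho_{i,1}(T_i)-\delta. \tag{6}$$

This is impossible for $p=0$ or $p=1$, so $0<p<1$.

*Step 1: reduction.* Let $\mathcal M$ be the tracial ultraproduct of the algebras $\mathcal M(G_i)$. Each sequence $\mathbf T=(T_i)$ defines a projection $Q_{\mathbf T}$ of trace $\mu(\mathbf T)=\lim_\omega\mu(T_i)$. Relations (2)–(4) apply in $\mathcal M$. Convergence of the moments of $DQ_{T_i}D$ gives

$$r(\mathbf T)=\lim_{\varepsilon\downarrow0}\lim\nolimits_\omega r_\varepsilon(T_i)\le\lim\nolimits_\omega r_{1/i}(T_i).$$

Let $\mathcal B$ consist of the sequences that are $q$-periodic for some fixed $q$. It is closed under finite unions. Such a sequence involves only finitely many block matrices, so $r(\mathbf B)=\lim_\omega r(B_i)$. By Lemma 1, we contradict (6) if we prove

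$$\inf_{\mathbf B\in\mathcal B}\Delta(\mathbf T,\mathbf B)=0\quad\text{for every sequence }\mathbf T. \tag{7}$$

*Step 2: a countable model.* Fix any $\mathbf T$. On $G_i$ put

$$X_j=(DQ_{T_i}^\perp D)^j,\qquad Y_j=(D^\perp Q_{T_i}D^\perp)^j.$$

For $a=(a_i)$ in the group $\prod_\omega G_i$, apply Lemma 5 to the $(0,a_i)$ entries of $X_j$ and $Y_j$, for all $j$ and all $\eta=1/k$. The resulting lists of coordinates define countably many elements of $\prod_\omega G_i$. Starting from $\{0\}$, repeatedly adjoin these elements and take the generated group. The union is a countable group $\Gamma$.

Say that uniformly bounded functions $f_i(S_i)$ converge to a function $f$ on $\{0,1\}^\Gamma$ if, for each $\eta$, some function $g$ of finitely many coordinates satisfies

$$\|f-g\|_2\le\eta,\qquad \lim\nolimits_\omega\big\|f_i-g\big((1_{a_i\in S_i})_{a\in\Gamma}\big)\big\|_2\le\eta.$$

This convergence preserves sums, products, inequalities, expectations and translations by $\Gamma$. It also commutes with flipping finitely many coordinates, since flipping changes the measure by a bounded factor.

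Every entry of $X_j$ or $Y_j$ indexed by $\Gamma$ converges. Indeed, by translation it has approximations from Lemma 5 whose coordinates lie in $\Gamma$. The ultralimits of their tables of values form a Cauchy sequence in $L^2$.

We obtain $\tilde X_j,\tilde Y_j\in\mathcal M(\Gamma)$, decreasing in $j$, with $0\le\tilde X_j\le D$ and $0\le\tilde Y_j\le D^\perp$. Let $\tilde X,\tilde Y$ be their limits.

*Step 3: orthogonality.* On $G_i$,

$$\|X_jQ_{T_i}\|^2=\|X_1^{2j}(D-X_1)\|\le1/(2j+1),$$

and the same bound holds for $\|Q_{T_i}^\perp Y_j\|^2$. Hence $\|X_j(S')Y_j(S'')\|\le2/\sqrt{2j+1}$ for any two selections $S',S''$.

If $S'=S\triangle F'$ and $S''=S\triangle F''$, the inner index of this matrix product lies in $F'\cup F''$. For finite $F',F''\subset\Gamma$, each entry is thus a finite sum of products. Passing to the limit in $i$ and then in $j$ gives

$$\tilde X(S\triangle F')\,\tilde Y(S\triangle F'')=0\quad\text{almost surely}. \tag{8}$$

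Consider the closed span of the ranges of $\tilde X(S\triangle F')$ over all finite $F'$. Its projection is measurable and is unchanged by finite modifications of $S$. By Kolmogorov's zero–one law it is almost surely constant. It therefore commutes with translations, and equals $Q_{T_0}^\perp$ for some $T_0\subseteq\hat\Gamma$.

By construction and (8), $\tilde X=\Pi_{T_0}\tilde X$ and $\tilde Y=\Pi'_{T_0}\tilde Y$. Lemma 4, applied to $T_0$, gives a set $B_\infty$ with $Q_{B_\infty}\tilde X=0$ and $Q_{B_\infty}^\perp\tilde Y=0$.

*Step 4: return to $\mathcal M$.* The translations $u_a\in\mathcal M$, $a\in\Gamma$, have trace zero for $a\ne0$. They generate a trace-preserving copy of $L^\infty(\hat\Gamma)$. So $Q_B\in\mathcal M$ is defined for every measurable $B\subseteq\hat\Gamma$.

In $\mathcal M$, $X_j\to\Pi_{\mathbf T}$ and $Y_j\to\Pi'_{\mathbf T}$. Hence $\tau(u_a\Pi_{\mathbf T})=\tau(u_a\tilde X)$ for all $a\in\Gamma$. The measures $B\mapsto\tau(Q_B\Pi_{\mathbf T})$ and $B\mapsto\tau(Q_B\tilde X)$ have the same Fourier coefficients, so they are equal. Thus $Q_{B_\infty}\Pi_{\mathbf T}=0$. Likewise $Q_{B_\infty}^\perp\Pi'_{\mathbf T}=0$.

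A finite subgroup of $\Gamma$ embeds in $G_i$ for $\omega$-almost all $i$. Every periodic $B\subseteq\hat\Gamma$ is therefore represented by some $\mathbf B\in\mathcal B$, and

$$\Pi_{\mathbf T}\wedge Q_{B\setminus B_\infty}^\perp\le\Pi_{\mathbf T\cup\mathbf B},\qquad \Pi'_{\mathbf T}\wedge Q_{B_\infty\setminus B}^\perp\le\Pi'_{\mathbf T\cap\mathbf B}.$$

Taking traces gives $\Delta(\mathbf T,\mathbf B)\le\mu(B\triangle B_\infty)$, which can be made arbitrarily small. This proves (7). $\square$

*Proof of Theorem 2*: (a) Let $\nu(t)$ be $n^{-1}$ times the expected number of eigenvalues of $C_S$ above $t$. For $\lambda\ge0$,

$$0\le\tfrac12\log_2(1+4^b\lambda)-\int_0^b1_{\lambda>4^{-s}}\,ds\le\tfrac12(1+\lambda).$$

Hence $0\le n^{-1}R_{\rm lin}-\int_0^b\nu(4^{-s})ds\le1$. Next,

$$4^{-s}Q_{T_s}\le C\le4^{-s}I+(\max P)Q_{T_s},$$

so $\nu(4^{-s})\le r(T_s)$ and $\nu(\varepsilon4^{-s})\ge r_\varepsilon(T_s)$. It follows that

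$$\int_0^br_\varepsilon(T_s)\,ds-\tfrac12\log_2\tfrac1\varepsilon\le n^{-1}R_{\rm lin}(b)\le\int_0^br(T_s)\,ds+1. \tag{9}$$

Apply Theorem 1 with $\delta/2$.

(b) *Lower bound.* Fix $S$, with $|S|=m$. Let $N<n/2$ be the number of continuous phases in (1), and let $J$ be the Jacobian of $\mathbf y$ with respect to them. Let $\mathbf U$ be independent and uniform on $[0,1]^m$. Put

$$\mathbf w=2^b\mathbf y+\mathbf U,\qquad\mathcal J=\det(I+4^bJJ^T)^{1/2}.$$

By the Cauchy–Binet formula, $\mathcal J$ is at most the sum of the absolute values of the maximal minors of $[2^bJ,\ I]$. There are at most $2^{N+m}$ of them.

Choose one minor, and fix all variables other than its $m$ variables. Prescribing $\mathbf w$ gives $m$ linear equations in the remaining $\cos\theta_k$, $\sin\theta_k$ and $U_j$, together with at most $N$ circle equations. By Bézout's theorem, at most $2^N$ solutions have a nonzero minor. The area formula therefore gives

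$$E\,[g(\mathbf w)\mathcal J]\le2^{2N+m}$$

for every probability density $g$ on $\mathbb R^m$.

Let $\psi$ be the probability mass function of $\lfloor2^b\mathbf y\rfloor$, and take $g=2^{-m}\sum_a\psi(a)1_{a+[0,2]^m}$. Then $g(\mathbf w)\ge2^{-m}\psi(\lfloor2^b\mathbf y\rfloor)$. Jensen's inequality and averaging over $S$ yield

$$R_{\rm opt}(b)\ge\tfrac12E\log_2\det(I+4^bJJ^T)-3n. \tag{10}$$

By (1), $JJ^T=(\sum_{0<k<n/2}2P_kv_kv_k^T)_S$. Here the $v_k$ are independent, and $v_k$ is a uniform unit vector in the real plane of frequencies $\pm k$. Its rotation $v'_k$ by a right angle has the same law, and $v_kv_k^T+v'_kv_k'^T=Q_{\{\pm k\}}$. For $X>0$ and $Y,Y'\ge0$,

$$\ln\det(X+Y)+\ln\det(X+Y')\ge\ln\det(X+Y+Y')+\ln\det X.$$

So replacing $v_kv_k^T$ by $Q_{\{\pm k\}}$ or $0$, with equal probabilities, cannot increase the expectation in (10). Make this replacement for each $k$, and drop the factor 2. The first term on the right of (10) is then at least the mean of $R_{\rm lin}$ for the profile $P1_Z$, where $Z$ contains each pair $\{\pm k\}$ independently with probability $1/2$.

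A cyclic group has at most $2^{q+1}$ $q$-periodic sets. For each such $B$,

$$E\big|\mu((T_s\setminus B)\cap Z)-\tfrac12\mu(T_s\setminus B)\big|=O(n^{-1/2}).$$

Thus $E\rho_{q,1}(T_s\cap Z)\ge\rho_{q,1/2}(T_s)-\delta/2$ for $n\ge n_0$. Part (a), which was proved with $\delta/2$, completes the lower bound.

*Upper bound.* Let $f_s(B)=r(B)+\frac12\mu(T_s\setminus B)$, for all $B\subseteq\hat G$. Rank is submodular. Hence, for $s\le s'$,

$$f_{s'}(B\cup B')-f_{s'}(B')\le f_s(B)-f_s(B\cap B').$$

As in [19], it follows that $f_s$ has a largest minimizer $B_s$ and that $B_s$ increases with $s$. Since $r(-B)=r(B)$, this minimizer is symmetric. Also $f_s(B_s)\le\rho_{q,1/2}(T_s)$.

Let $\sigma_k$ be the length of $\{s\in[0,b]:k\notin B_s\}$. For $0<k<n/2$, divide the circle into $N_k=\max(1,\lceil2^{\sigma_k}\sqrt{P_k}\rceil)$ equal arcs. Then

$$\log_2N_k\le\int_0^b1_{k\in T_s\setminus B_s}\,ds+1+P_k.$$

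Let $\mathcal A$ record the arc of each continuous phase and the values of the discrete phases. Summing over $k$,

$$\operatorname{Ent}(\mathcal A)\le\frac n2\int_0^b\mu(T_s\setminus B_s)\,ds+O(n). \tag{11}$$

The residual $\mathbf z-E[\mathbf z|\mathcal A]$ is a sum of independent centered terms. The $k$th lies in the plane of frequencies $\pm k$ and has squared norm at most $8\pi^24^{-\sigma_k}$. The covariance of the residual is thus at most $8\pi^2C'$, where $C'$ has profile $4^{-\sigma_k}$.

Fix $S$. Given $\mathcal A$, the entropy of $\lfloor2^b\mathbf y\rfloor$ equals the differential entropy of $\lfloor2^b\mathbf y\rfloor+\mathbf U-2^bE[\mathbf y|\mathcal A]$. This vector differs from $2^b$ times the selected residual by at most one in each coordinate. Its second moment matrix is at most $16\pi^2(I+4^bC'_S+W)$, where $W\ge0$ and $\operatorname{tr}W\le n$. Removing $W$ lowers $\ln\det$ by at most $n$. The Gaussian maximum entropy bound gives

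$$\operatorname{Ent}(\lfloor2^b\mathbf y\rfloor\mid\mathcal A,S)\le\tfrac12E\log_2\det(I+4^bC'_S)+O(n)\le n\int_0^br(B_s)\,ds+O(n).$$

The last step uses (9) and $\{k:\sigma_k<s\}\subseteq B_s$. Adding (11) gives $R_{\rm opt}\le n\int_0^bf_s(B_s)\,ds+O(n)$. $\square$

*Proof of the Corollary*: Part (a) follows from $\frac12\rho_{q,1}\le\rho_{q,1/2}\le\rho_{q,1}$.

For (b), fix $q$. If all prime factors of $n$ exceed $q$, the only $q$-periodic sets are $\emptyset$ and $\hat G$. If instead $T$ is a union of boundedly many intervals, then $\mu(T\setminus B)=\mu(T)(1-\mu(B))+O(q/n)$. Also $r(B)\ge p\mu(B)$, since the rank of a positive contraction is at least its trace. In both cases $\rho_{q,\kappa}(T)=\min(p,\kappa\mu(T))+o(1)$. $\square$

*Proof of Theorem 3*: (a) The columns $v_j$ of $C^{1/2}$ are unit vectors with $\sum_jv_jv_j^*=C$. The nonzero eigenvalues of $C_S$ are those of $X=\sum_{j\in S}v_jv_j^*$. For $t>0$ put $\beta=1-p+pe^{-t}$. The Lieb–Tropp inequality gives $E\operatorname{tr}e^{-tX}\le\sum_\chi\beta^{P(\chi)}$. By concavity of $x\mapsto1-\beta^x$ on $[0,K]$,

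$$E\operatorname{tr}(I-e^{-tX})\ge\frac nK(1-\beta^K)=\frac nKE(1-e^{-tN}).$$

Integrate using $\ln(1+4^bx)=\int_0^\infty(1-e^{-tx})e^{-t4^{-b}}\,dt/t$. In the stated case of equality, $C$ consists of $n/K$ all-ones blocks of order $K$.

(b) Let $\zeta=e^{2\pi i/n}$, and let $V(S)$ be the Vandermonde determinant of $(\zeta^j)_{j\in S}$. For an $m$-set $T$, the minor $\det(\zeta^{jk})_{j\in S,k\in T}$ equals $\pm V(S)s_T(S)$, where $s_T(S)$ is a Schur polynomial evaluated at these roots of unity. This value is an algebraic integer, and it is nonzero by Chebotarëv's theorem. Averaging over conjugates as in Lemma 2 gives $E\ln|s_T(S)|\ge0$.

By the Cauchy–Binet formula,

$$\det C_S=|V(S)|^2\sum_{|T|=m}|s_T(S)|^2\prod_{k\in T}\frac{P_k}n.$$

Concavity of the logarithm gives $E\ln\det C_S\ge E\ln|V(S)|^2+\ln e_m(P/n)$. Since $\prod_{a\ne0}|1-\zeta^a|=n$, the first term equals $m(m-1)(n-1)^{-1}\ln n$.

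If the support is a progression of $m$ terms with difference $a$, only one minor occurs. Its modulus is $|V(aS)|$, which has the law of $|V(S)|$. Equality follows. $\square$
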